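# From PDE-constrained optimization to null controllability for the Navier–Stokes equations in a disc: nonuniqueness for arbitrarily small data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Navier–Stokes equations in a disc, with the no-slip condition and a control supported in a smaller concentric disc. For every nonzero rotation-invariant initial velocity, however small, we prove that there is a continuum of null controls of minimal $L^2$-norm, and that the linear optimal control is not even a local minimizer. Uniqueness also fails for all sufficiently large terminal penalties. For such data and penalties, the alternating Schwarz algorithm in time can converge geometrically to a control that is not optimal.

## 1 Introduction

Since the work of Lions [9], it has been customary to select a null control by minimizing its norm, and to approximate it by penalizing the final state. Cocquet and Lu [3] recently showed that, for the heat equation controlled everywhere, this approximation commutes with time domain decomposition. Their analysis, like those in [6, 11], is linear. One expects the same picture for a nonlinear equation and small data, provided the linearization is null controllable. We show that this expectation is false for the Navier–Stokes equations with a localized control.

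Let $\Omega\subset\mathbb R^2$ be the unit disc, $\omega=\{|x|<b\}$ with $0<b<1$, and $T>0$. Let $H$ and $V$ be the usual spaces of divergence-free fields for the no-slip problem, $P$ the Leray projector, $A$ the Stokes operator, and $B(y,z)=P(y\cdot\nabla z)$; see [16]. For a control $u\in L^2((0,T)\times\omega)^2$, extended by zero, the state solves
$$y'+Ay+B(y,y)=Pu,\qquad y(0)=y_0. \tag{1}$$
Writing $\|\cdot\|$ for $L^2$-norms, we compare the problems
$$\min_u\ \mathcal J_\gamma(u):=\|u\|^2+\gamma\|y(T)\|^2\quad\text{s.t. (1)},\tag{P1}$$
$$\min_u\ \|u\|^2\quad\text{s.t. (1) and } y(T)=0.\tag{P2}$$
The viscosity and the weight of the control are normalized to one by scaling. The diagram of [3], in which $\rho$ denotes the convergence factor of the Schwarz algorithm, is
$$\begin{array}{ccc}(\mathrm{P1})&\xrightarrow{\ \gamma\to\infty\ }&(\mathrm{P2})\\ \downarrow{\scriptstyle\rm DD}&&\downarrow{\scriptstyle\rm DD}\\ \rho_{\rm P1}&\xrightarrow{\ \gamma\to\infty\ }&\rho_{\rm P2}.\end{array}$$

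We take for $y_0$ a nonzero *swirl*, that is, a field $U(r)e_\theta$. The optimal null control for the Stokes equations is then also a null control for (1). We prove the following.

* This control is never a local minimizer of (P2), and no minimizer is rotation invariant. For data $\varepsilon y_0$, the relative saving over the Stokes control is not $O(\varepsilon^\beta)$ for any $\beta>0$ (Theorem 1).
* Problem (P1) has one minimizer when $(1+\gamma)\|y_0\|^2$ is small, and a continuum of minimizers when $\gamma$ is large (Theorem 2).
* For every interface, the linearized Schwarz algorithm at the symmetric solution is singular along a sequence $\gamma_j\to\infty$. Thus the bottom arrow of the diagram breaks down (Theorem 3).

Pighin [14] proved nonuniqueness for semilinear elliptic control problems with specially constructed targets. We know of no earlier example for (P2) with arbitrarily small data. Our proof brings together two known phenomena. One is the singularity of the optimal adjoint state at the final time, analyzed for the one-dimensional heat equation by Micu and Zuazua [12]. The other is steady streaming, the mean flow generated by an oscillating boundary layer [15]. Chowdhury and Ervedoza [2] used the quadratic term to act on a mean channel flow that is linearly uncontrollable. Here the mean flow is linearly controllable, but the quadratic term is cheaper shortly before the final time.

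Section 2 shows that the adjoint state is exponentially large at the wall. Section 3 constructs a force in $\omega$ that reaches the wall through the pressure and creates streaming there. Sections 4 and 5 contain the main theorems.

## 2 The adjoint state of the linear problem

Let $\mathcal R_\varphi=e^{\varphi J}$ be the action of rotations on vector fields, so that $J=-\partial_\theta$ on polar components. Let $\Pi$ be the average over all rotations. Then $H_0=\Pi H$ is the space of swirls. Equation (1) is invariant under rotations and under the reflection $\mathcal S$ in the first axis, which changes the sign of swirls.

Set $L_yz=B(y,z)+B(z,y)$. For swirls $y$ and $\lambda$, the field $y\cdot\nabla\lambda$ is a gradient and $L_y$ commutes with rotations. Hence
$$B(y,\lambda)=0,\qquad \Pi L_y=L_y\Pi=0,\qquad L_y^*\lambda=0.\tag{2}$$
For a swirl $y=Ue_\theta$ we have $Ay=-\Delta y$ and $\|y\|_\infty^2\le2\int_0^1|UU'|\,dr\le C\|y\|_V^2$. Its wall shear is $\tau y=U'(1)$. The eigenfunctions of $A$ in $H_0$ are Bessel functions $e_n$, with eigenvalues $k_n^2$, where $k_n\sim\pi n$ and $0<|\tau e_n|\le Ck_n$.

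Let $X$ be the completion of $\{s\mapsto e^{-sA}\phi:\phi\in H_0\}$ for the norm of $L^2((0,T)\times\omega)$. Observability of the Dirichlet heat equation [8] states that $\|p(s)\|\le C(s)\|p\|_{L^2((0,s)\times\omega)}$. Therefore each $p\in X$ is a series $p(s)=\sum c_ne^{-k_n^2s}e_n$ converging for all $s>0$. By duality, the optimal Stokes null control of $y_0\in H_0$ is $u^S(t)=1_\omega p^*(T-t)$, where $p^*\in X$ is defined by
$$\langle p^*,p\rangle_X=-\langle y_0,p(T)\rangle\qquad\text{for all }p\in X.\tag{3}$$

Put $a=1-b$ and $\sigma=a^2/4$. The next lemma uses Gaussian weights as in Dardé and Ervedoza [4], and a frequency splitting in the spirit of [7].

**Lemma 1.** *Let $p\in X$ and $0<s\le T$.*

*(a) For every $R>a$, $\ \|p(s)\|_{C^2}+\|p'(s)\|_{C^2}\le C_Re^{R^2/(4s)}\|p\|_X$.*

*(b) If $\limsup_{s\to0}s\log|\tau p(s)|<\sigma$, then $\|p(s)\|\le Ce^{R^2/(4s)}$ for some $R\in(0,a)$.*

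*Proof.* In case (a), set $c=0$. By parabolic smoothing, and since $R>a$ is arbitrary, it suffices to bound $\|p(s)\|$. In case (b), take $\sigma'\in(0,\sigma)$ with $|\tau p(s)|\le Ce^{\sigma'/s}$. Then choose $c\in(0,a/2)$ with $(a-c)^2-c^2>4\sigma'$, and $R\in(a-c,a)$.

With $x=1-r$, the function $\ell=\sqrt r\,p\cdot e_\theta$ solves $\ell_s-\ell_{xx}=-q\ell$, where $q=3/(4r^2)$. Let $\chi(x)$ be a cutoff equal to one near $[0,a]$ and supported in $x<\min(1,R+c)$. Extend $v=\chi\ell$ to $x<0$, as an odd function in case (a) and by zero in case (b). Then
$$v_s-v_{xx}=-qv+F+g(s)\delta_0,\tag{4}$$
where $q$ is extended evenly and $F$ contains the derivatives of $\chi$. Here $g=0$ in case (a) and $g=\tau p$ in case (b). Interior estimates give $\|p(s)\|_{H^1(\omega')}\le Cs^{-1}\|p\|_X$ for $\omega'\Subset\omega$. This bounds $F$, and it bounds $p$ where $\chi\neq1$.

Let $E=\exp(((x-c)^2-R^2)/(4s))$. On the support of $v$, this weight is exponentially small as $s\to0$. We have
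$$\|EF\|\le C\|p\|_X,\qquad s^{-1/2}E(s,0)|g(s)|\le C.$$
For $s\le T/2$, these bounds hold uniformly for small forward translates of $p$. We may therefore assume that $v$ is bounded as $s\to0$, and remove the translation at the end.

Define
$$\widehat v(s,\xi)=(4\pi s)^{-1/2}\int Ev\,e^{-i\xi(x-c)/(2s)}dx,$$
so that $\|\widehat v\|=\|Ev\|$. Since $s^{-1/2}e^{(x-c-i\xi)^2/(4s)}$ solves the backward heat equation,
$$\partial_s\big(e^{(R^2-\xi^2)/(4s)}\widehat v\big)=e^{(R^2-\xi^2)/(4s)}\widehat f,$$
where $f$ is the right-hand side of (4).

For $s\le s_0$, integrate from $0$ if $|\xi|>R$, and from $s_0$ if $|\xi|\le R$. All exponential factors in the resulting formula for $\widehat v(s)$ are at most one. The Dirac mass contributes at most $C\min(1,|\xi^2-R^2|^{-1})$, because $1/s'-1/s\ge(s-s')/s^2$ for $s'<s$. This bound is square integrable in $\xi$. Thus
$$\sup_{s\le s_0}\|Ev\|\le\|v(s_0)\|+Cs_0\sup_{s\le s_0}\|Ev\|+C\|p\|_X+C',$$
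with $C'=0$ in case (a). Take $s_0$ small and bound $\|v(s_0)\|$ by observability. The result follows from $E\ge e^{-R^2/(4s)}$. ∎

**Lemma 2.** *If $y_0\in H_0\setminus\{0\}$, then $\limsup_{s\to0}s\log|\tau p^*(s)|=\sigma$.*

*Proof.* Lemma 1(a) gives the upper bound. Suppose that it is strict. Lemma 1(b) at $s=R/(2k_n)$ shows that the coefficients of $p^*$ satisfy $|c_n|\le Ce^{Rk_n}$ with $R<a$.

Let $y^S$ be the optimal Stokes state and $\phi_n=(A+k_n^2)^{-1}1_\omega e_n$. Splitting $y^S$ into a particular solution and a free solution gives
$$y^S(T-s)=\sum c_ne^{-k_n^2s}\phi_n+\sum d_ne^{k_n^2s}e_n,\qquad |d_n|\le Ce^{-k_n^2T}.\tag{5}$$
On $0<x<a$, the function $\ell=\sqrt r\,\phi_n\cdot e_\theta$ solves $\ell''=(k_n^2+q)\ell$ with $\ell(0)=0$. As $q\ge0$, we have $|\ell|\ge|\tau\phi_n|\sinh(k_nx)/k_n$. Since $\|\phi_n\|\le k_n^{-2}$, it follows that $|\tau\phi_n|\le Ce^{-ak_n}$. Hence
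$$\tau y^S(T-s)=\sum\alpha_ne^{-k_n^2s}+\sum\beta_ne^{k_n^2s},\qquad|\alpha_n|\le Ce^{-(a-R)k_n},\quad\beta_n=d_n\tau e_n.$$

Extended by zero for $t>T$, the state $y^S$ solves the homogeneous heat equation near the wall, so it is smooth there. All derivatives of $\tau y^S(T-s)$ therefore vanish at $s=0$. Comparing Taylor coefficients, we obtain
$$\Phi(z):=\sum\beta_n\cosh(k_nz)=-\sum\alpha_n\cos(k_nz)\qquad\text{for }|\operatorname{Im}z|<a-R.$$
Thus $\Phi$ is entire, bounded on $\mathbb R$, and satisfies $|\Phi(z)|\le Ce^{(\operatorname{Re}z)^2/(2T)}$.

Let $\eta>0$. In the first quadrant, $|\Phi(z)e^{i\eta z^2}|\le C$ on the real axis and wherever $4T\eta\operatorname{Im}z\ge\operatorname{Re}z$. The remaining sector has opening less than $\pi/2$, so the Phragmén–Lindelöf principle gives the same bound there. Letting $\eta\to0$ and using symmetry, we find that $\Phi$ is bounded, hence constant. Its restriction to the imaginary axis then shows that all $\beta_n$ vanish, and so do all $d_n$.

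Now (5) gives $y_0=\int_0^\infty e^{-sA}1_\omega p^*(T+s)\,ds$. By (3),
$$-\|p^*\|_X^2=\langle y_0,p^*(T)\rangle=\int_T^\infty\|1_\omega p^*(s)\|^2ds\ge0.$$
So $p^*=0$ and $y_0=0$, a contradiction. ∎

In contrast, the state and the control obey polynomial bounds.

**Lemma 3.** *Let $y_0$ and $p$ lie in bounded subsets of $H_0$ and $X$, and let $\bar y$ be the Stokes state with control $1_\omega p(T-\cdot)$. Then $\bar y$ is bounded in $C([T/2,T];V)\cap H^1(T/2,T;H)$. For small $s$ and all $j\ge0$,*
$$\|\partial_t^j\bar y(T-s)\|_V\le Cj!\,(C/s^2)^j,\qquad\|A\bar y(T-s)\|+\|1_\omega p(s)\|\le C/s^2.$$

*Proof.* The first claim is maximal regularity. By Lemma 1(a) and Duhamel's formula, $\bar y$ is holomorphic in the disc $|t-(T-s)|\le s/2$, with $\|\bar y\|_V\le e^{C/s}$. On the real diameter it is bounded by $C$. The two-constants theorem in each half-disc gives $\|\bar y(t)\|_V\le Ce^{C|\operatorname{Im}t|/s^2}$ on the concentric disc of radius $s/4$. Cauchy's inequalities on a circle of radius $s^2$ give the derivative bounds.

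The same argument, applied to a time primitive of the control, bounds $\|1_\omega p(s)\|$. The equation then bounds $A\bar y$. ∎

## 3 A rotating force

We first construct a Stokes flow that rotates at a large angular speed $\mu$. Let $k=\sqrt\mu\,e^{-i\pi/4}$, let $I_1,I_2$ be the modified Bessel functions, and set
$$\psi(r)=\frac1r-r+\frac{2\,(I_1(kr)-rI_1(k))}{kI_2(k)}.$$
Fix a cutoff $\chi(r)$ equal to zero for $r\le b/4$ and to one for $r\ge b/2$. With $\nabla^\perp=(-\partial_2,\partial_1)$, define
$$Z=\nabla^\perp\operatorname{Re}(\chi\psi e^{i\theta}),\qquad Z_0=\nabla^\perp\big(\chi\,(r^{-1}-r)\cos\theta\big).$$
These fields have *mode one*, meaning that $J^2Z=-Z$ and $J^2Z_0=-Z_0$.

**Lemma 4.** *For large $\mu$ we have $Z\in D(A)$ and $(A+\mu J)Z=Pf$, where $f$ has mode one and is supported in $\omega$. Moreover,*
$$\|f\|\le C\mu,\qquad\|Z\|_V\le C\mu^{1/4},\qquad\|Z-Z_0\|\le C\mu^{-1/4}.$$
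*For every smooth swirl $\lambda\in V$,*
$$\langle\lambda,B(Z,Z)\rangle=\frac{6\pi}{\mu}\tau\lambda+O\big(\mu^{-3/2}\|\lambda\|_{C^2}+\|1_\omega\lambda\|\big).$$

*Proof.* The identity $kI_1'-I_1=kI_2$ gives $\psi(1)=\psi'(1)=0$, so $Z\in D(A)$. The bounds on $Z$ follow from the asymptotics $I_j(z)=e^z(2\pi z)^{-1/2}(1+O(|z|^{-1}))$.

The field $-\Delta Z+\mu JZ$ has norm $O(\mu)$. On $r>b/2$ it is curl free, because $k^2=-i\mu$. It has no circulation there, because it has mode one. It is thus the gradient of a function with zero mean. Subtracting the gradient of a radial cutoff of this function gives $f$.

Next, $\langle\lambda,B(Z,Z)\rangle=\int_\Omega\lambda_\theta Z_r\operatorname{curl}Z$. The region $r<b/2$ contributes $O(\|1_\omega\lambda\|)$. The rest equals $-\pi\int_{b/2}^1\lambda_\theta\operatorname{Im}(\zeta\bar\psi)\,dr$, where $\zeta=2kI_1(kr)/I_2(k)$. With $x=1-r$,
$$\zeta=2ke^{-kx}\big(1+O(x+|k|^{-1})\big),\qquad\psi=2\Big(x-\frac{1-e^{-kx}}k\Big)+O(x^2+|k|^{-2}),$$
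and $\lambda_\theta=-x\,\tau\lambda+O(x^2\|\lambda\|_{C^2})$. The claim follows from
$$\operatorname{Im}\int_0^\infty xke^{-kx}\Big(x-\frac{1-e^{-\bar kx}}{\bar k}\Big)dx=\operatorname{Im}\Big(\frac2{k^2}-\frac1{|k|^2}+\frac{k}{\bar k(k+\bar k)^2}\Big)=\frac3{2\mu}.\qquad∎$$

We now switch this force on and off. Fix $g_0\in C_c^\infty(0,1)$ with $\int g_0^2=1$ and $|g_0^{(j)}|\le C_1^{j+1}j!^2$, where $C_1\ge1$. For a large parameter $K$, set
$$\mu=K^{16},\qquad t_2=t_1+1/K,\qquad g(t)=g_0(K(t-t_1)),\qquad v(t)=\delta g(t)\mathcal R_{\mu t}f.\tag{6}$$
Up to an exponentially small error, the force $v$ leaves only a swirl behind. The proof of this is a form of exponential averaging [13].

**Lemma 5.** *Let $\bar y$ be a swirl solution with control $\bar u$, satisfying $\|\partial_t^j\bar y\|_V\le C_0j!K^j$ for all $j$ and $\|A\bar y\|\le C_0K$ on $[t_1,t_2]$. Let $K$ be large in terms of $C_0$, and let $0<\delta\le\mu^{-4}$. Let $y$ be the Navier–Stokes solution with control $\bar u+v$ and $y(t_1)=\bar y(t_1)$. Then $z=(1-\Pi)y$ and $d=\Pi y(t_2)-\bar y(t_2)$ satisfy*
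$$\|z(t_2)\|\le\delta e^{-K},\qquad\|d\|_V\le C\delta^2\mu.\tag{7}$$
*For $t\in[t_1,t_2]$ and every smooth swirl $\lambda\in V$,*
$$\delta^{-2}\langle\lambda,B(z,z)\rangle=\frac{6\pi g^2}{\mu}\tau\lambda+O\big(\mu^{-9/8}\|\lambda\|_{C^2}+\|1_\omega\lambda\|\big).\tag{8}$$
*The estimates on $z$ also hold, for any $\delta>0$, if $z$ solves $z'+Az+L_{\bar y}z=Pv$ with $z(t_1)=0$.*

*Proof.* Write $L=L_{\bar y}$ and $y-\bar y=\mathcal R_{\mu t}W$. Then
$$W'+(A+\mu J)W+LW+B(W,W)=\delta gPf,\qquad W(t_1)=0.$$
We use the standard estimate $\|A^{-1/4}B(y,z)\|\le C\|y\|_V\|z\|_V$.

*Step 1: regularity in time.* Define
$$|W|_\varrho=\sum_{j\ge0}\frac{\varrho^j}{j!^2}\sup_{[t_1,t_2]}\|\partial_t^jW\|_V,\qquad\varrho_0=\frac1{2C_1K}.$$
By Leibniz's rule, bilinear estimates extend to these norms. For $\varrho\le\varrho_0$, the norms of $g$ and $\bar y$ are bounded. Since $j^2\le n^2e^{j/n}$, we also have
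$$|W'|_\varrho\le n^2\varrho^{-1}|W|_{e^{1/n}\varrho}\qquad(n\ge1).\tag{9}$$
On functions flat at $t_1$, time derivatives commute with the Duhamel integral. Also $\|A^{3/4}e^{-t(A+\mu J)}\|\le t^{-3/4}$. The Duhamel map therefore has $|\cdot|_{\varrho_0}$-norm at most
$$CK^{-1/4}\big(\delta\mu+|W|_{\varrho_0}+|W|_{\varrho_0}^2\big),$$
and it is a contraction on the unit ball. Hence $|W|_{\varrho_0}\le C\delta\mu$.

*Step 2: proof of (7).* On $(1-\Pi)H$, the operators $A$ and $J$ are simultaneously diagonalizable, and the eigenvalues of $J$ lie in $i\mathbb Z\setminus\{0\}$. So $G=(A+\mu J)^{-1}$ satisfies $\|A^\alpha G\|\le\mu^{\alpha-1}$ there, for $0\le\alpha\le1$. By (2), $w=(1-\Pi)W$ solves
$$w=\delta gZ-G(w'+Lw+N),\qquad N=L_{\Pi W}w+(1-\Pi)B(w,w).\tag{10}$$
For $\varrho<\varrho_0$ we have $|G(Lw+N)|_\varrho\le C\mu^{-1/4}|w|_\varrho$. Absorbing this term gives
$$|w|_\varrho\le C\delta\mu^{1/4}+2\mu^{-1}|w'|_\varrho.\tag{11}$$
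Taking $\varrho=\varrho_0/e$ and using (9) with $n=1$, we get
$$\|\partial_t^jw\|_V\le C\delta K^j\mu^{1/4}\qquad(j\le2).\tag{12}$$
The bound on $d$ follows, since
$$(\Pi W)'+A\Pi W=-\Pi B(w,w).\tag{13}$$

Inequalities (9) and (11) remain valid if the supremum in the norm is replaced by the value at $t_2$. The first term on the right of (11) then disappears, because $g$ vanishes near $t_2$. Iterating $n$ times from $\varrho_0/e$ to $\varrho_0$ gives
$$\|w(t_2)\|_V\le C\delta\mu\,(CKn^2/\mu)^n.$$
The choice $n=\lceil K\rceil$ proves (7), as $z=\mathcal R_{\mu t}w$.

*Step 3: expansion of $w$.* The $H^2$-bound on $\bar y$ gives $\|L\phi\|\le CK\|\phi\|_V$. Also $\|A^{-1/4}N\|\le C\delta^2\mu^2\le C\delta\mu^{-2}$. Put $\tilde w=w-\delta gZ$. From (10), its time derivative and (12),
$$\|\tilde w\|_V\le C\delta K\mu^{-1/4},\qquad\|\tilde w'\|\le C\delta\big(K^2\mu^{-3/4}+K\mu^{-1/2}\big).$$
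The field $Z-Z_0$ has mode one and is supported in $r\ge b/4$. In this region, $\bar y=Ue_\theta$ satisfies $|U|+|U'|\le CK$, and $\bar y\cdot\nabla=(U/r)\partial_\theta$. Thus $\|L(Z-Z_0)\|\le CK\|Z-Z_0\|$. Consequently, in $H$,
$$w'+Lw=\delta D+O(\delta K^2\mu^{-1/4}),\qquad D=g'Z_0+gLZ_0.$$

The field $D$ has mode one and $\|D\|_{H^1}\le CK$. Cut off its stream function, which lies in $H^2\cap H_0^1$, in a wall layer of width $\mu^{-1/2}$. This gives $D_1\in V$ with $\|D-D_1\|\le CK\mu^{-1/4}$ and $\|D_1\|_V\le CK\mu^{1/4}$. Hence $\|AGD\|\le CK\mu^{-1/4}$. Since $GD=-\mu^{-1}J(D-AGD)$, equation (10) becomes
$$\delta^{-1}w=gZ+\mu^{-1}(g'JZ_0+gJLZ_0)+O(K^2\mu^{-5/4})\quad\text{in }H.\tag{14}$$

*Step 4: proof of (8).* Let $\mathcal B(\phi,\tilde\phi)=-\frac12\int_\Omega\phi\cdot(\nabla\lambda+\nabla\lambda^T)\tilde\phi$. This symmetric form has norm at most $C\|\lambda\|_{C^1}$ on $H$, and $\langle\lambda,B(z,z)\rangle=\mathcal B(w,w)$. It is rotation invariant, so $\mathcal B(Z_0,JZ_0)=0$.

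The reflection $\mathcal S$ changes the sign of $\mathcal B$ and anticommutes with both $J$ and $L$. Since $\mathcal SZ_0=-Z_0$, we also get $\mathcal B(Z_0,JLZ_0)=0$. By (14) and the bound on $Z-Z_0$,
$$\delta^{-2}\mathcal B(w,w)=g^2\mathcal B(Z,Z)+O(K^2\mu^{-5/4}\|\lambda\|_{C^1}).$$
Lemma 4 and $K^2=\mu^{1/8}$ give (8). For the linearized equation, the same proof applies with $N=0$, and the estimates are homogeneous in $\delta$. ∎

To remove the remainder $z(t_2)$, we use the following consequence of the Carleman estimate of Fernández-Cara, Guerrero, Imanuvilov and Puel [5, Theorem 1].

**(LC)** *Suppose that $\|\bar y\|_{L^\infty}+\|\bar y'\|_{L^2}\le C_0$ on a time interval of length $h\le1$. On this interval, the equation $z'+Az+L_{\bar y}z=Pv$ can be steered from any $z_0\in H$ to zero by a control supported in $\omega$, of norm at most $e^{C/h^4}\|z_0\|$. The constant $C$ depends only on $C_0$ and $\omega$.*

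Any fixed power in place of $h^4$ would serve equally well. The passage to the nonlinear equation uses shrinking time intervals, as in [10].

**Lemma 6.** *Let $\bar y$ satisfy the bound in (LC) on $(T-s,T)$, with $s\le1$. There is $C$ such that, if $\|z_0\|\le e^{-C/s^4}$, a control of norm at most $e^{C/s^4}\|z_0\|$ steers $z'+Az+L_{\bar y}z+B(z,z)=Pv$ from $z(T-s)=z_0$ to $z(T)=0$.*

*Proof.* Divide $(T-s,T)$ into consecutive intervals of lengths proportional to $s(2/3)^{j/4}$, $j\ge0$. On each interval, apply the linear control from (LC) for the current state. Let $n_j$ be the norm of that state.

The energy estimate and the bound $\|B(z,z)\|_{V'}\le C\|z\|\|z\|_V$ give $n_{j+1}\le e^{\Lambda(3/2)^j}n_j^2$, where $\Lambda=C/s^4$. We may take $C$ so large that the $j$-th control has norm at most $e^{\Lambda(3/2)^j}n_j$. The numbers $x_j=e^{2\Lambda(3/2)^j}n_j$ satisfy $x_{j+1}\le x_j^2$. If $x_0\le1/2$, then $n_j\to0$ and the full control has norm at most $2x_0$. ∎

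## 4 Relation between problems (P1) and (P2)

For a swirl $y_0$, let $m(y_0)$ be the infimum in (P2), and put $m^S(y_0)=\|u^S\|^2$. By (2), $u^S$ is admissible for (P2). Both (P1) and (P2) therefore have minimizers, by the direct method and the Aubin–Lions lemma.

**Theorem 1.** *Let $T>0$, $0<b<1$ and $y_0\in H_0\setminus\{0\}$.*

*(a) The control $u^S$ is not a local minimizer of (P2) in $L^2$. No minimizer of (P2) is rotation invariant. In particular, (P2) has a continuum of minimizers.*

*(b) For every $\beta>0$,*
$$\limsup_{\varepsilon\to0^+}\frac{m^S(\varepsilon y_0)-m(\varepsilon y_0)}{\varepsilon^{2+\beta}}=+\infty.$$

*Proof.* *Step 1: parameters.* The reflection $\mathcal S$ allows us to replace $y_0$ by $-y_0$. By Lemma 2, we may thus assume that, along a sequence $s\to0$,
$$\tau p^*(s)=-M,\qquad M=e^{(\sigma+o(1))/s}.$$
All statements below hold for small $s$ in this sequence. Fix $0<\eta<1/50$, and use (6) with
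$$K=M^\eta,\qquad t_2=T-s,\qquad\delta=M^{-1}K^{-17}.$$
Then $\delta\le\mu^{-4}$, and $K$ exceeds every fixed power of $1/s$. Lemma 5 therefore applies uniformly to the trajectories of Lemma 3.

Let $\lambda=p(T-\cdot)$, where $\|p\|_X\le\|p^*\|_X$ and $\tau p(s)\le-2M/3$. On $[t_1,t_2]$, Lemmas 1 and 3 give
$$\|\lambda\|_{C^2}+|\tau\lambda'|\le MK^{1/2},\qquad\|1_\omega\lambda\|\le K.$$
In particular, $\tau\lambda\le-M/2$ there. Integrating (8), we obtain
$$\int_{t_1}^{t_2}\langle\lambda,B(z,z)\rangle\,dt\le\frac{\delta^2}K\Big(-\frac{3\pi M}\mu+\frac{CM}{\mu K^{3/2}}+CK\Big)\le-\delta^2MK^{-17}.\tag{15}$$

*Step 2: correction of the swirl.* We construct a null control for $\varepsilon y_0$, where $K^{50}/M\le\varepsilon\le1$. Define $\mathcal C:H_0\to X$ by
$$\langle\mathcal Cd,p\rangle_X=-\langle d,p(s)\rangle\qquad\text{for all }p\in X.$$
This operator is compact by smoothing, and $\|\mathcal C\|\le MK^{1/2}$ by Lemma 1(a).

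Given $\tilde p\in X$ with $\|\tilde p\|_X\le\delta$, put $\bar u=1_\omega(\varepsilon p^*+\tilde p)(T-\cdot)$. Let $\bar y$ be the corresponding state with datum $\varepsilon y_0$, and let $y,z,d$ be as in Lemma 5. The map $\tilde p\mapsto d$ is continuous, and (7) gives
$$\|\mathcal Cd\|_X\le CMK^{1/2}\delta^2\mu\le\delta.$$
By Schauder's theorem, we can choose $\tilde p$ so that $\tilde p=\mathcal Cd$.

Consider on $[t_2,T]$ the swirl solution $\tilde y(t)=\bar y(t)+e^{-(t-t_2)A}d$, whose control is $\bar u$. For $\phi\in H_0$ and $p=e^{-\,\cdot\,A}\phi$,
$$\langle\tilde y(T),\phi\rangle=\langle\varepsilon y_0,p(T)\rangle+\langle\varepsilon p^*+\tilde p,p\rangle_X+\langle d,p(s)\rangle=0.$$
Hence $\tilde y(T)=0$.

*Step 3: removal of the remainder.* We have $y(t_2)=\tilde y(t_2)+z(t_2)$. By Lemma 3 and (7), $\tilde y$ satisfies the bound in (LC) uniformly in $s$. Lemma 6 gives a control $v_1$ on $(t_2,T)$ that brings $y$ to $\tilde y(T)=0$, with
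$$\|v_1\|\le\delta e^{C/s^4-K}\le\delta^2.$$
Thus $u=\bar u+v+v_1$ is an exact null control for (1).

*Step 4: the cost.* By (13) and (15), with $\lambda=p^*(T-\cdot)$,
$$\langle p^*,\tilde p\rangle_X=-\langle d,\lambda(t_2)\rangle=\int_{t_1}^{t_2}\langle\lambda,B(z,z)\rangle\,dt\le-\delta^2MK^{-17}.$$
The force $v$ has mode one, so it is orthogonal to $\bar u$. Also $\|v\|^2\le C\delta^2K^{31}$. Since $\varepsilon M\ge K^{50}$,
$$\|u\|^2\le m^S(\varepsilon y_0)-2\delta^2K^{33}+C\delta^2K^{31}\le m^S(\varepsilon y_0)-\delta^2.$$

For $\varepsilon=1$, these controls tend to $u^S$ as $s\to0$. So $u^S$ is not a local minimizer, and $m(y_0)<m^S(y_0)$. By (2), a rotation-invariant null control is also a Stokes null control, so its cost is at least $m^S(y_0)$. No minimizer is therefore invariant, and the rotations of any minimizer form a nontrivial closed curve of minimizers. This proves (a).

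For $\varepsilon=K^{50}/M$, the saving is at least $\delta^2=\varepsilon^{(2+34\eta)/(1-50\eta)}$. Since $\eta$ can be arbitrarily small, (b) follows. ∎

By part (b), no family of minimizers for the data $\varepsilon y_0$ has an expansion $\varepsilon u^S+O(\varepsilon^{1+\beta})$ with $\beta>0$.

We turn to (P1). Let $u_\gamma$ be the minimizer of its Stokes version and $y_\gamma$ the corresponding state. Then $u_\gamma=1_\omega\lambda_\gamma$, where $\lambda_\gamma(t)=-\gamma e^{-(T-t)A}y_\gamma(T)$, and all these fields are swirls. The proof of [3, Theorem 1] applies to this linear problem and gives
$$\mathcal J_\gamma(u_\gamma)\le m^S(y_0),\qquad u_\gamma\to u^S\ \text{ in }L^2\text{ as }\gamma\to\infty.\tag{16}$$

**Theorem 2.** *Let $y_0\in H_0\setminus\{0\}$. There is $c=c(b,T)>0$ such that $u_\gamma$ is the unique minimizer of (P1) whenever $(1+\gamma)\|y_0\|^2\le c$. There is also $\gamma_0=\gamma_0(y_0,b,T)$ such that, for $\gamma\ge\gamma_0$, no minimizer of (P1) is rotation invariant. For these $\gamma$, (P1) has a continuum of minimizers.*

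*Proof.* Let $y_\gamma+z$ be the Navier–Stokes state for an arbitrary control $u_\gamma+v$. Testing the equation for $z$ with $\lambda_\gamma$ and using (2), we find
$$\mathcal J_\gamma(u_\gamma+v)-\mathcal J_\gamma(u_\gamma)=\|v\|^2+\gamma\|z(T)\|^2+2\int_0^T\langle\lambda_\gamma,B(z,z)\rangle\,dt.\tag{17}$$
For $\|y_0\|\le1$, the energy estimate bounds the integral in absolute value by $C\|\lambda_\gamma\|_{L^2(0,T;V)}\|v\|^2$. By (16),
$$\|\lambda_\gamma\|_{L^2(0,T;V)}\le\gamma\|y_\gamma(T)\|\le C\sqrt\gamma\,\|y_0\|.$$
This proves the first claim.

The minimum of (P1) is at most $m(y_0)$. Its minimum over invariant controls is $\mathcal J_\gamma(u_\gamma)$, which tends to $m^S(y_0)>m(y_0)$. This proves the second claim. ∎

The localization of the control is essential. If $\omega=\Omega$, as in [3], diagonalization gives $\|\lambda_\gamma(T)\|\le\|y_0\|/T$ for all $\gamma\le\infty$. Then (17) yields uniqueness for small swirls, uniformly in $\gamma$. An uncontrolled layer of any width along the wall destroys this property.

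## 5 Time domain decomposition

Every minimizer of (P1) has the form $1_\omega\lambda$, where $(y,\lambda)$ solves the optimality system [1]
$$y'+Ay+B(y,y)=P1_\omega\lambda,\qquad-\lambda'+A\lambda+L_y^*\lambda=0,\qquad y(0)=y_0,\quad\lambda(T)=-\gamma y(T).\tag{S1}$$
For $\gamma=\infty$, the last condition is replaced by $y(T)=0$, and we write $\lambda_\infty=p^*(T-\cdot)$. By (2), the Stokes solution $(y_\gamma,\lambda_\gamma)$ solves this system.

Fix an interface $\Gamma\in(0,T)$. At iteration $\ell$, the algorithm AS1 of [3, 6] solves the system on $(0,\Gamma)$ with $\lambda_1^\ell(\Gamma)=\lambda_2^{\ell-1}(\Gamma)$. It then solves it on $(\Gamma,T)$ with $y_2^\ell(\Gamma)=y_1^\ell(\Gamma)$. The convergence factor at a solution is the spectral radius of the linearized iteration, provided that the linearized subproblems are uniquely solvable.

**Theorem 3.** *Let $y_0\in H_0\setminus\{0\}$, and let $\gamma_0$ be as in Theorem 2.*

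*(a) There is $\Gamma_0=\Gamma_0(b,T)>0$ with the following property. For $\Gamma\le\Gamma_0$, $0<\gamma\le\infty$ and $\lambda_2^0(\Gamma)\in H_0$, AS1 has a sequence of swirl iterates with*
$$\|\lambda_2^\ell(\Gamma)-\lambda_\gamma(\Gamma)\|\le2^{-\ell}\|\lambda_2^0(\Gamma)-\lambda_\gamma(\Gamma)\|.$$
*If $\gamma_0\le\gamma\le\infty$, the limiting control is not a minimizer.*

*(b) If $\gamma_0\le\gamma<\infty$, every minimizer of (P1) gives a non-isolated fixed point of AS1, for every $\Gamma$.*

*(c) For every $\Gamma$, there is a sequence $\gamma_j\to\infty$ for which the subproblem on $(\Gamma,T)$, linearized at $(y_{\gamma_j},\lambda_{\gamma_j})$, has a nonzero solution with zero interface datum.*

*Proof.* (a) On swirls the subproblems are linear. The optimal solution of the second one satisfies $\lambda_2(\Gamma)=-\mathcal P_\gamma y_2(\Gamma)$, where $\mathcal P_\gamma$ is self-adjoint and $\langle\mathcal P_\gamma\phi,\phi\rangle$ is the optimal Stokes cost on $(\Gamma,T)$ for the datum $\phi$. Null controllability gives $\|\mathcal P_\gamma\|\le C$, uniformly in $\gamma$ and in $\Gamma\le T/2$. Each iteration multiplies the interface error by
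$$-\Big(\int_0^\Gamma e^{-tA}1_\omega e^{-tA}dt\Big)\mathcal P_\gamma,$$
which has norm at most $C\Gamma$. The last claim follows from Theorems 1 and 2.

(b) Every solution of (S1) is a fixed point of AS1. By Theorem 2, the rotations of an optimal solution form a nontrivial closed curve of such solutions.

(c) On $L^2((\Gamma,T)\times\omega)^2$, consider the second variation
$$Q_\gamma(v)=\|v\|^2+\gamma\|z(T)\|^2+2\int_\Gamma^T\langle\lambda_\gamma,B(z,z)\rangle\,dt,$$
where $z'+Az+L_{y_\gamma}z=Pv$ and $z(\Gamma)=0$. By maximal regularity, $v\mapsto z$ is compact into $C([\Gamma,T];H)\cap L^2(\Gamma,T;V)$. So $Q_\gamma$ is a compact perturbation of the identity, and it is norm continuous in $\gamma<\infty$. Its number of negative eigenvalues is finite, and is locally constant wherever $Q_\gamma$ is nondegenerate.

Take a small $s$ from the proof of Theorem 1. By (16), $p=\lambda_\gamma(T-\cdot)$ satisfies the hypotheses of (15) for all large $\gamma$. Apply the force (6) with $\delta=1$ to the linearized equation, and remove $z(t_2)$ on $(T-s,T-s/2)$ by (LC). The resulting control $v$ and state $z$ are supported in $[T-2s,T-s/2]$. The removal contributes at most $e^{C/s^4-2K}\le1$ to $Q_\gamma(v)$. The linear version of Lemma 5 and (15) thus give
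$$Q_\gamma(v)\le CK^{31}-2MK^{-17}+1<0.$$

Choose $n$ such values of $s$ for which these time intervals are disjoint and contained in $(\Gamma,T)$. The corresponding controls are $Q_\gamma$-orthogonal. Hence $Q_\gamma$ has at least $n$ negative eigenvalues for all large $\gamma$. Since $n$ is arbitrary, $Q_\gamma$ is degenerate along a sequence $\gamma_j\to\infty$.

Let $v\ne0$ lie in the kernel, and solve
$$-\zeta'+A\zeta+L_{y_\gamma}^*\zeta+L_z^*\lambda_\gamma=0,\qquad\zeta(T)=-\gamma z(T).$$
Integration by parts shows that the bilinear form of $Q_\gamma$ is $\langle v-1_\omega\zeta,\cdot\rangle$. So $v=1_\omega\zeta$, and $(z,\zeta)$ is the required solution. ∎

Thus, for swirl data, AS1 started from zero can converge at a rate independent of $\gamma$ and still miss every minimizer. Two questions remain open. Theorem 2 shows that symmetry breaking for small data $\varepsilon y_0$ requires $\gamma$ at least of order $\varepsilon^{-2}$, but we have no matching upper bound. We also do not know whether nonuniqueness for arbitrarily small data occurs in geometries without symmetry.
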